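# The worst-case loss in multiple-access polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarizing a two-user multiple-access channel preserves its sum rate under uniform inputs, but may shorten the dominant face of its rate region. This loss is studied for arbitrary invertible transforms, which may be nonlinear and tailored to the channel, on input alphabets of prime size $q$ and with finite outputs. For each $0<p<1$, a channel is exhibited whose dominant face has width $p\log q$ bits, of which every polarization into the five extremal channels retains only $O(\log\log q)$ bits. For odd $q$, linear transforms retain only one point of this face. Conversely, every channel with a face of width $p\log q$ has a polarization that retains at least $cp^2$ bits, where $c>0$ is an absolute constant. For fixed $p$ and growing $q$, the fraction that can be retained in the worst case is therefore $(\log q)^{-1+o(1)}$.

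## I. Introduction

Channel polarization, introduced by Arıkan [1], was carried over to two-user multiple-access channels (MACs) by Şaşoğlu, Telatar and Yeh [2]. When both users apply Arıkan's transform, almost all the synthesized MACs approach one of five extremals. One of these, the contention channel, can carry a symbol for either user. Reassigning the contention channels moves the rate pair along the dominant face of the rate region, with no change of transform or decoding order. In general only part of the face is reached in this way, and [2] asks whether some other method of polarization avoids the loss.

The loss is well understood for Arıkan's construction. Nasser [3] and Nasser and Telatar [4] found channels whose face it shrinks to a point, and [5] characterizes the channels on which it loses nothing, for any Abelian group operations. It is also known that any one prescribed point of the face can be approached with polar codes, by rate splitting [2, Appendix A] or by a decoding order chosen for that point [6], [7]. These results do not say how much of the face a single, well-chosen polarization can retain.

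In this note we bound that quantity from both sides, allowing the users any two bijections of their input blocks. The answer to the question in [2] is negative, and for large alphabets nearly the whole face can be lost. The example is a contention channel with a random coefficient, followed by erasures of any positive probability. On it, every polarization retains a fraction $O(\log\log q/\log q)$ of the face. For odd $q$, every linear polarization retains a single point.

We then show that a face of positive width never has to be lost entirely if nonlinear transforms are allowed. For faces of width proportional to $\log q$, our construction matches the upper bound up to a factor of order $\log\log q$.

## II. Preliminaries

Throughout, $q$ is prime, logarithms are to the base 2, and
$$k:=\log q,\qquad \lambda:=\log(k+2).$$
All alphabets are finite, and $\|\mu-\nu\|$ denotes total variation distance.

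Let $P\colon\mathbb F_q\times\mathbb F_q\to\mathcal Y$ be a MAC with independent uniform inputs $X,W$ and output $Y$. The entries of
$$\mathcal K(P):=\big(I(X;YW),\ I(W;YX),\ I(XW;Y)\big)$$
are the bounds on $R_1$, $R_2$ and $R_1+R_2$ that define its rate region $\mathfrak I(P)$. The *dominant face* is the part of the region where the third bound is tight. On it, $R_1$ ranges over an interval of length
$$D(P):=I(X;YW)+I(W;YX)-I(XW;Y)=I(X;W|Y),$$
which we call the *width* of the face.

A *transform* of length $n$ is a pair of bijections $f,g$ of $\mathbb F_q^n$. For $n$ uses of $P$, put
$$U^n=f(X^n),\qquad V^n=g(W^n),\qquad S_i=(U^i,V^i),$$
and let $P_{(i)}$ be the MAC $U_iV_i\to Y^nS_{i-1}$. By the chain rule, the region $\frac1n\sum_i\mathfrak I(P_{(i)})$ lies in $\mathfrak I(P)$ and has the same sum rate. Its dominant face has width $\frac1n\sum_iD(P_{(i)})$.

**Definition 1.** Let $M=\{(0,0,0),(0,1,1),(1,0,1),(1,1,1),(1,1,2)\}$. A sequence of transforms *polarizes* $P$ if the distance from $\mathcal K(P_{(i)})/k$ to $M$, averaged over $i$, tends to zero. Define
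$$D^*(P):=\sup\ \limsup\ \frac1n\sum_{i=1}^nD(P_{(i)}),$$
where the supremum is over all sequences that polarize $P$. Define $D^*_{\rm lin}(P)$ likewise, with $f$ and $g$ linear over $\mathbb F_q$.

The polarization theorem of [2] states that Arıkan's transforms polarize every $P$. Below, $o(n)$ refers to a given sequence of transforms, with the channel fixed.

We will use three elementary facts. First, if $A,A'$ take values in $\mathcal A$ and $\Pr[(A,B)\ne(A',B')]=\epsilon$, then
$$|H(A|B)-H(A'|B')|\le h_2(\epsilon)+\epsilon\log|\mathcal A|,\tag{2}$$
where $h_2$ is the binary entropy. This follows by conditioning on whether the pairs agree. The other two follow from the chain rule. If $U$ is a function of $(X^n,C)$, $V$ is a function of $(W^n,C)$, and $G$ is arbitrary, then
$$I(X^n;W^n|CUV)\le I(X^n;W^n|C)-I(U;V|C),\tag{3}$$
$$I(X^n;W^n|CG)\le I(X^n;W^n|C)+H(G|C).\tag{4}$$

## III. Loss under arbitrary transforms

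Let $F_{q,p}$ be the MAC with output
$$Y=\begin{cases}(T,\ X+TW)&\text{with probability }p,\\ \text{erasure}&\text{with probability }1-p,\end{cases}$$
where $T$ is uniform on $\mathbb F_q\setminus\{0\}$. The coefficient, the erasure event and the inputs are independent. Then $\mathcal K(F_{q,p})=(pk,pk,pk)$, so $D(F_{q,p})=pk$.

**Theorem 5.** *Let $q$ be prime and $0<p<1$. Then*

*(i) $D^*(F_{q,p})\le p\,(8\lambda+33)$;*

*(ii) if $q$ is odd, $D^*_{\rm lin}(F_{q,p})=0$.*

**Remark 6.** Both sources of randomness matter. At $p=1$ the channel is already extremal, and nothing is lost. If $T$ is replaced by a constant, the rate region is unchanged and Arıkan's transform retains all of it.

The proof has two main steps. We first show that what the receiver learns about $(U_i,V_i)$ is essentially determined by the inputs, whatever the coefficients and erasures. We then show that, for predicting any fixed sequence of functions of the inputs, the channel behaves like separate observations of the two users. Such observations leave little room for contention.

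Let $\mu_i$ be the conditional law of $(U_i,V_i)$ given $(Y^n,S_{i-1})$. Write $u_\Sigma$ for the uniform law on $\Sigma\subset\mathbb F_q^2$. The contention case of the following lemma is implicit in [2, Appendix C].

**Lemma 7.** *For a polarizing sequence of transforms there are $N_i\in\{1,q,q^2\}$ such that*
$$\epsilon_i:=E\min_{|\Sigma|=N_i}\|\mu_i-u_\Sigma\|$$
*satisfies $\sum_i\epsilon_i=o(n)$.*

*Proof.* To the five points of $M$, in order, attach the following functions of a law on $\mathbb F_q^2$:
$$2k-H(UV),\quad k-H(U)+H(V),\quad k-H(V)+H(U),$$
$$k-H(U)+H(U|V)+H(V|U),\quad H(UV).$$
They are continuous and nonnegative. They vanish only at uniform laws on sets of size $q^2,q,q,q,1$, respectively.

Let $\psi_i$ and $N_i$ be the function and the size attached to the point of $M$ nearest to $\mathcal K(P_{(i)})/k$. The mean $E\psi_i(\mu_i)$ is an affine function of $\mathcal K(P_{(i)})/k$ that vanishes at that point. Hence $\sum_iE\psi_i(\mu_i)=o(n)$. By compactness, for each $\eta>0$ there is a constant $C_{q,\eta}$ with $\epsilon_i\le\eta+C_{q,\eta}E\psi_i(\mu_i)$. Sum over $i$ and let $\eta\to0$. ∎

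Let $\Sigma_i$ be a set attaining the minimum in Lemma 7, with ties broken by a fixed rule. It is a function of $(Y^n,S_{i-1})$. To study it we need the following consequence of Talagrand's isoperimetric inequality.

**Lemma 8** ([8]; see also [9, Theorem 1.2]). *If a subset of the cube $\{0,1\}^K$ has density $a$, then the vertices outside it that have a neighbor in it have density at least $a(1-a)/\sqrt K$.*

**Lemma 9.** *If a sequence of transforms polarizes $F_{q,p}$, with $0<p<1$, then there are functions $\Pi_i$ of $(X^n,W^n)$, with values among the subsets of $\mathbb F_q^2$, such that*
$$\sum_i\Pr[\Sigma_i\ne\Pi_i]=o(n).$$

*Proof.* Fix $K$ so large that $p':=pK/(K-1)\le1$. Send the same inputs twice through $n$ uses of $F_{q,p'}$, obtaining conditionally independent outputs $Y^{[0]}$ and $Y^{[1]}$. Give each coordinate $j$ an independent uniform label $l_j\in\{1,\dots,K\}$.

For a vertex $v\in\{0,1\}^K$, let $Y^v$ take its $j$th coordinate from $Y^{[v_{l_j}]}$. For an edge $e$ at $v$ in direction $l$, let $Y^e$ be $Y^v$ with the coordinates labelled $l$ erased. Both endpoints of $e$ give the same $Y^e$. Observe that:

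- $Y^v$ is an output of $F_{q,p'}$, and $(X^n,W^n,Y^v)$ is independent of the labels;
- $Y^e$ is an output of $F_{q,p}$;
- the outputs at antipodal vertices $v,\bar v$ are conditionally independent given the inputs.

Fix $i$. Let $\mu^v$ and $\mu^e$ be the conditional laws of $(U_i,V_i)$ given $(Y^v,S_{i-1})$ and $(Y^e,S_{i-1})$. Let $\Sigma^v$ and $\Sigma^e$ be the sets of size $N_i$ whose uniform laws are nearest to them. For $v\in e$, put $I_i=I(U_iV_i;Y^v|Y^eS_{i-1})$. The chain rule gives
$$\sum_iI_i=I(X^nW^n;Y^v|Y^e)=(p'-p)kn\le kn/K.\tag{10}$$

Let $\theta=1/(4q^2)$, and let $e_1$ be the edge at $v$ in direction 1. Call $v$ *good* if both $\|\mu^v-\mu^{e_1}\|$ and
$$\xi:=\|\mu^{e_1}-u_{\Sigma^{e_1}}\|+\sum_{e\ni v}\mu^v(\mathbb F_q^2\setminus\Sigma^e)$$
are less than $\theta$, and *bad* otherwise.

Pinsker's inequality gives $E\|\mu^v-\mu^{e_1}\|^2\le I_i$. Also,
$$E\mu^v(\mathbb F_q^2\setminus\Sigma^e)=\Pr[(U_i,V_i)\notin\Sigma^e]\le\epsilon_i,$$
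so $E\xi\le(K+1)\epsilon_i$. The probability $\beta_i$ that $v$ is bad does not depend on $v$. Markov's inequality, Lemma 7 and (10) yield
$$\sum_i\beta_i\le\frac{kn}{\theta^2K}+o(n).\tag{11}$$

Suppose $v$ is good. Then $\|\mu^v-u_{\Sigma^{e_1}}\|<2\theta$. Uniform laws on distinct sets of size $N_i$ are at distance at least $4\theta$, so $\Sigma^v=\Sigma^{e_1}$. Each point of this set has $\mu^v$-probability greater than $2\theta>\xi$, and therefore belongs to every $\Sigma^e$ with $e\ni v$. The sizes being equal, $\Sigma^e=\Sigma^v$ for all these edges. In particular, adjacent good vertices carry the same set.

Group the good vertices into classes according to their sets. Let $a_\Sigma$ be the densities of the classes and $b$ the density of bad vertices. Every outside neighbor of a class is bad. By Lemma 8, two independent uniform vertices fail to lie in a common class with probability
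$$1-\sum_\Sigma a_\Sigma^2=b+\sum_\Sigma a_\Sigma(1-a_\Sigma)\le C_q\sqrt K\,b,\qquad C_q:=1+2^{q^2}.$$
Compare a uniform vertex $v$ and its antipode with a third, independent vertex, and take expectations. This gives
$$\Pr[\Sigma^v\ne\Sigma^{\bar v}]\le2C_q\sqrt K\beta_i.$$
By symmetry, the same holds for each fixed $v$.

Now erase the coordinates of $Y^v$ and $Y^{\bar v}$ independently, each with probability $1/K$. We obtain two conditionally independent outputs of $F_{q,p}$, with sets $\Sigma_i$ and $\tilde\Sigma_i$. The pairs $(\Sigma^v,\Sigma_i)$ and $(\Sigma^{\bar v},\tilde\Sigma_i)$ are each distributed as $(\Sigma^v,\Sigma^{e_1})$. Hence
$$\Pr[\Sigma_i\ne\tilde\Sigma_i]\le(2C_q\sqrt K+2)\beta_i.$$
By (11), the average of this over $i$ has upper limit $O(K^{-1/2})$. Since $K$ is arbitrary, the average tends to zero.

Finally, let $\Pi_i$ be the most probable value of $\Sigma_i$ given $(X^n,W^n)$. Then $\Pr[\Sigma_i\ne\Pi_i]\le\Pr[\Sigma_i\ne\tilde\Sigma_i]$. ∎

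The second step does not involve polarization.

**Proposition 12.** *Let $Y^n$ be the output of $n$ uses of $F_{q,p}$, and let $G_1,\dots,G_N$ be any functions of $(X^n,W^n)$. There is a random variable $\Omega$, jointly distributed with the inputs, such that*
$$I(X^n;W^n|\Omega)\le pn\lambda$$
*and*
$$\sum_{s=1}^N\big|H(G_s|G^{s-1}Y^n)-H(G_s|G^{s-1}\Omega)\big|\le pn(7\lambda+33).$$

The proof is in Appendix A. Note that the bounds do not depend on $N$.

*Proof of Theorem 5.* (i) Take a polarizing sequence, and apply Proposition 12 to
$$\Pi_1,\ (U_1,V_1),\ \Pi_2,\ (U_2,V_2),\ \dots,\ \Pi_n,\ (U_n,V_n).$$
For an observation $O$, write
$$a_i(O)=H(\Pi_i|S_{i-1}\Pi^{i-1}O),\qquad b_i(O)=H(U_iV_i|S_{i-1}\Pi^iO).$$
Lemma 9 and (2) give $\sum_ia_i(Y^n)=o(n)$. The chain rule gives $\sum_i[a_i(Y^n)+b_i(Y^n)]=H(X^nW^n|Y^n)$. Therefore
$$\sum_i[b_i(\Omega)-a_i(\Omega)]\ge H(X^nW^n|Y^n)-pn(7\lambda+33)-o(n).\tag{13}$$

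Applying (4) and (3) alternately along the sequence, we get
$$\sum_iI(U_i;V_i|S_{i-1}\Pi^i\Omega)\le I(X^n;W^n|\Omega)+\sum_ia_i(\Omega).$$
Put $\rho_i=H(U_i|V_i\Pi_i)+H(V_i|U_i\Pi_i)$. Since $b_i(\Omega)\le I(U_i;V_i|S_{i-1}\Pi^i\Omega)+\rho_i$,
$$\sum_i[b_i(\Omega)-a_i(\Omega)]\le pn\lambda+\sum_i\rho_i.\tag{14}$$

To evaluate $\rho_i$, let $(U_i^*,V_i^*)$ be uniform on $\Sigma_i$ given $(Y^n,S_{i-1})$, coupled to equal $(U_i,V_i)$ except with probability $\epsilon_i$. Then
$$H(U_i^*|V_i^*\Sigma_i)=H(U_i^*|V_i^*Y^nS_{i-1}),$$
and likewise with the users exchanged. By (2) and Lemmas 7 and 9,
$$\begin{aligned}\sum_i\rho_i&=\sum_i\big[H(U_i|V_iY^nS_{i-1})+H(V_i|U_iY^nS_{i-1})\big]+o(n)\\&=H(X^nW^n|Y^n)-\sum_iD(P_{(i)})+o(n).\end{aligned}\tag{15}$$
Combining (13)–(15) yields $\sum_iD(P_{(i)})\le pn(8\lambda+33)+o(n)$.

(ii) For linear $f,g$, the law $\mu_i$ is uniform on a coset of the subspace
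$$L_i=\big\{(f(x)_i,g(w)_i):\ f(x)^{i-1}=g(w)^{i-1}=0,\ \ x_j+T_jw_j=0\text{ for all unerased }j\big\}.$$
This subspace is independent of the inputs. Let $\alpha_i$ be the probability that it is a line with slope in $\mathbb F_q\setminus\{0\}$. All other subspaces of $\mathbb F_q^2$ are product sets, so $D(P_{(i)})=k\alpha_i$.

Negating every $T_j$ preserves the law of the coefficients and negates the slope. As $q$ is odd, each nonzero slope thus has probability at most $\alpha_i/2$.

If $N_i=q$, then $\Sigma_i$ is a coset of $L_i$ whenever $L_i$ is a line. Since $\Pi_i$ is independent of $L_i$, we get $\Pr[\Sigma_i\ne\Pi_i]\ge\alpha_i/2$. If $N_i\ne q$, then $\epsilon_i\ge(1-1/q)\alpha_i$. Lemmas 7 and 9 now give $\sum_i\alpha_i=o(n)$. ∎

## IV. Retaining part of the face

We have seen that linear transforms can be forced to lose the whole width of the face. In this section we show that this cannot happen for general transforms.

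**Theorem 16.** *There is an absolute constant $c>0$ such that, for every prime $q$ and every two-user MAC $P$ with inputs in $\mathbb F_q$ and a finite output alphabet,*
$$D^*(P)\ge c\,\big(D(P)/\log q\big)^2.$$

Together with Theorem 5, this locates the worst case.

**Corollary 17.** *For prime $q$ and $0<p<1$, with the infimum taken over all such MACs that satisfy $D(P)\ge p\log q$,*
$$\frac{cp}{\log q}\ \le\ \inf_P\frac{D^*(P)}{D(P)}\ \le\ \frac{8\log(\log q+2)+33}{\log q}.$$

We will make $P$ imitate a binary adder channel, and then extract contention channels from the imitation. Both steps use the leftover hash lemma.

**Lemma 18** ([10]; see also [11]). *Let $\phi$ be drawn from a universal family of functions with range $\mathcal R$, independently of $(A,B)$. For every $t$, the mean distance of the law of $(\phi(A),B)$ from the product of the uniform law and the law of $B$ is at most*
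$$\Pr[-\log p(A|B)<t]+\tfrac12\sqrt{|\mathcal R|\,2^{-t}}.$$

We also need to *balance* nearly uniform functions. Suppose a map $\mathbb F_q^n\to\mathbb F_q^s$ sends the uniform law to within $\epsilon<1/2$ of uniform. Then $s\le n$, and changing the map on at most a fraction $\epsilon$ of its domain makes all its fibres equal in size. The new map forms the first $s$ coordinates of a bijection of $\mathbb F_q^n$.

The next lemma adapts the Körner–Marton idea [12] of having both users apply the same linear map.

**Lemma 19.** *Let $(J,B)$ be a function of $X^{n_0}$ and $(J',B')$ a function of $W^{n_0}$. Suppose $B,B'\in\mathbb F_q$ and that $J,J'$ are each uniform on $\mathbb F_q^r$. With $\bar Y=(Y^{n_0},J,J')$,*
$$n_0D^*(P)\ge H(BB'|\bar Y)-2H(B+B'|\bar Y).$$

*Proof.* For a MAC $Q\colon UV\to Y$ with uniform inputs, define
$$\Psi(Q)=2I(U+V;Y)-I(UV;Y)=H(U|U+V,Y)-H(U+V|Y).$$
Both $I(U;YV)$ and $I(V;YU)$ are at least $I(U+V;Y)$, so $D(Q)\ge\Psi(Q)$. One step of Arıkan's transform preserves the average of $I(UV;Y)$ and does not decrease the average of $I(U+V;Y)$ [2, Section III and Appendix B]. It therefore does not decrease the average of $\Psi$.

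Take $2^\ell$ copies of any fixed transform of length $n$. For each $i$, apply Arıkan's transform across the copies of $U_i$ and across those of $V_i$, and list the resulting groups in order of $i$. The channels synthesized in group $i$ are those that Arıkan's transform derives from $P_{(i)}$. They polarize as $\ell\to\infty$ by [2]. Hence, for every transform,
$$D^*(P)\ge\frac1n\sum_i\max\{\Psi(P_{(i)}),0\}.\tag{20}$$

Put $H_1=H(B+B'|\bar Y)$ and $H_2=H(B|B+B',\bar Y)$. The claimed bound is $H_2-H_1$, so we may assume this is positive and take $0<\eta<(H_2-H_1)/2$. Consider $N$ independent copies of the given variables, and let
$$Z=B^N+B'^N,\qquad r_1=\lceil N(H_1+\eta)/k\rceil,\qquad r_2=\lfloor N(H_2-\eta)/k\rfloor.$$
As $N\to\infty$, there is an $r_2\times N$ matrix $\Gamma$ over $\mathbb F_q$ such that

(a) $Z$ can be recovered from $\bar Y^N$ and the first $r_1$ entries of $\Gamma Z$ with error probability $o(1)$;

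(b) $\Gamma B^N$ is within distance $o(1)$ of being uniform and independent of $(Z,\bar Y^N)$.

Indeed, both errors vanish on average over a uniformly random matrix. For (a) this is the Slepian–Wolf theorem with linear binning, and for (b) it is Lemma 18.

By (b), both $(J^N,\Gamma B^N)$ and $(J'^N,\Gamma B'^N)=(J'^N,\Gamma Z-\Gamma B^N)$ are within $o(1)$ of uniform. Balance them, and complete them to a transform of length $n=Nn_0$.

Consider an index $i=Nr+l$ with $r_1<l\le r_2$. Before balancing, $U_i+V_i=(\Gamma Z)_l$, so (a) gives
$$H(U_i+V_i|Y^nS_{i-1})=o(1).$$
Moreover, $(U_i+V_i,Y^n,S_{i-1})$ is a function of $Z$, $\bar Y^N$ and the first $l-1$ entries of $\Gamma B^N$. So (b) gives
$$H(U_i|U_i+V_i,Y^nS_{i-1})=k-o(1).$$
By (2), both estimates survive balancing, uniformly in $l$. Thus $r_2-r_1$ indices have $\Psi(P_{(i)})=k-o(1)$. Apply (20), and let $N\to\infty$ and then $\eta\to0$. ∎

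**Lemma 21.** *There is an absolute constant $C$ such that, whenever $D(P)>0$, there are variables as in Lemma 19 with $n_0\le10C(k/D(P))^2$ and*
$$H(BB'|\bar Y)-2H(B+B'|\bar Y)\ge\tfrac14.$$

The proof is in Appendix B.

*Proof of Theorem 16.* The case $D(P)=0$ is trivial. Otherwise, Lemmas 19 and 21 give the claim with $c=1/(40C)$. ∎

## V. Discussion

The loss observed in [2] cannot in general be repaired by a better kernel, by different transforms for the two users, or by giving up recursion and low complexity. Theorem 5 covers all of these. It is consistent with [6] and [7], where the decoding order changes with the target rate pair, since it limits only the segment served by a single polarization.

Several questions remain. The two sides of Corollary 17 differ by a factor of order $\log\log q$. This factor is the cost of describing one rate split per channel use in Appendix A, and we do not know whether it is necessary. The constants have not been optimized: Theorem 5(i) improves on the trivial bound only when $\log q$ is about 85 or more. Part (ii), in contrast, applies from $q=3$ on, and with Theorem 16 it separates nonlinear from linear transforms for every odd prime. We do not know whether binary-input channels can force the retained fraction to be arbitrarily small.

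## Appendix A: Proof of Proposition 12

We will replace the unerased outputs, one at a time, by separate hashes of the two inputs.

Let $\bar k=\lceil k\rceil$. Let $h,h'\colon\mathbb F_q\to\{0,1\}^{\bar k}$ be independent uniformly random functions, and let $h_a$ denote the first $a$ bits of $h$. A *split observation* of $(X,W)$ is
$$O=\big(A,\ h,\ h',\ h_A(X),\ h'_{\bar k-A}(W)\big),$$
where $A\in\{0,\dots,\bar k\}$. Note that $H(A)\le\lambda$.

**Lemma 22.** *Let $G_1,\dots,G_N$ be random variables, and let $Z=(X,W)$ be uniform on $\mathbb F_q^2$ and a function of $G^N$. Let $T$ be uniform on $\mathbb F_q\setminus\{0\}$, and put $\ell=I(T;G^N)$ and $Y=(T,X+TW)$. One can generate $A$ from $G^N$ and fresh randomness so that the split observation $O$, with $h,h'$ drawn independently of everything else, satisfies*
$$\sum_s\big|I(G_s;Y|G^{s-1})-I(G_s;O|G^{s-1})\big|\le2\lambda+33+5\ell.$$

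*Proof.* Put $\pi_s(z)=\Pr(Z=z|G^s)$. We first assume that
$$\pi_s(z)\le2\pi_{s-1}(z)\quad\text{for all }s\text{ and }z,\tag{23}$$
and prove the bound with $\lambda$ in place of $2\lambda$. Both observations will be compared with a genie that announces $Z$ once its probability reaches $1/q$. A related device is the fixing of likely coordinates in the density-restoring partitions of [13].

*The genie.* Let $\tau(z)$ be the first $s$ with $\pi_s(z)\ge1/q$, or $\infty$ if there is none. Put $\Lambda=\{z:\tau(z)<\infty\}$ and $\tau=\tau(Z)\le N$. Since $\pi_0(z)=q^{-2}$, (23) gives $\pi_{\tau(z)}(z)<2/q$ for $z\in\Lambda$.

The maximal inequality for the martingale $\pi_s(z)$ gives $\Pr[s\le\tau(z)<\infty\mid G^s]\le q\pi_s(z)$. So, given $G^s$, the expected number of $z$ with $s\le\tau(z)<\infty$ is at most $q$. It follows that
$$E|\Lambda|\le q,\qquad E|\Lambda|^2\le2E\,\#\{(z,z'):\tau(z)\le\tau(z')<\infty\}\le2q^2.\tag{24}$$

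Let $R_s=Z$ if $\tau\le s$, and $R_s=*$ otherwise. For any random variable $Q$, define
$$c(Q)=\sum_sH(R_s|G^sR^{s-1}Q).$$
Let $c_0$ be its value for constant $Q$, and put $\gamma_s=I(G_s;R^{s-1}|G^{s-1})$.

Since $R^N$ is a function of $G^N$, expanding $H(G^NR^N|Q)=H(G^N|Q)$ gives
$$\sum_sI(G_s;R^{s-1}|G^{s-1}Q)=c(Q).$$
In particular $\sum_s\gamma_s=c_0$. The chain rule also gives
$$I(G_s;Q|G^{s-1})-\gamma_s=I(G_s;Q|G^{s-1}R^{s-1})-I(G_s;R^{s-1}|G^{s-1}Q).$$
The left sides sum to $I(G^N;Q)-c_0$, and their negative parts sum to at most $c(Q)$. Hence
$$\sum_s\big|I(G_s;Q|G^{s-1})-\gamma_s\big|\le I(G^N;Q)-c_0+2c(Q).\tag{25}$$

*A lower bound on $c_0$.* Let $\zeta_s=\Pr[\tau\ge s|G^s]$. Writing $c_0$ as an expected sum of negative log-probabilities, and keeping only the term $s=\tau$, gives
$$c_0\ge E\log\frac{\zeta_\tau}{\pi_\tau(Z)}.$$
We use a classical bound for random times. If $\sigma$ is the first $s$ with $\zeta_s\le u$, then
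$$\Pr[\zeta_\tau\le u]\le\Pr[\sigma\le\tau]=\sum_sE[\mathbf 1_{\sigma=s}\,\zeta_s]\le u.$$
So $E\log\zeta_\tau\ge-\log e$, and $c_0\ge k-1-\log e>k-3$.

*An upper bound on $c(Q)$.* Let $Q$ be $Y$ or $O$. Say that $z$ *fits* $Q$ if it gives the same observation as $Z$ under the same $T$, or the same $(A,h,h')$. Order $\Lambda$ by $\tau(z)$, breaking ties lexicographically. Let $L$ be the position of $Z$ among the members that fit.

From $(G^s,Q)$ one can list, in order, the members that fit and have $\tau(z)\le s$. Then $R_s$ is the $L$th of these if there are at least $L$, and is $*$ otherwise. Consequently,
$$c(Q)=\sum_sI(L;R_s|G^sR^{s-1}Q)\le H(L)\le2E\log L+1.\tag{26}$$
The last step compares the law of $L$ with the law proportional to $l^{-2}$, whose normalizing sum is less than 2.

*The observation $Y$.* If $T$ were independent of $G^N$, each $z\ne Z$ would fit with probability at most $1/(q-1)$. By (24), the mean of $L$ would then be at most 3. The actual law of $(G^N,T)$ has divergence $\ell$ from this product law, so the variational inequality for divergence gives $E\log L\le\ell+2$.

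Thus $c(Y)\le2\ell+5$. As $I(G^N;Y)\le\ell+k$, the right side of (25) is at most $5\ell+13$.

*The observation $O$.* For $z=(x,w)\in\Lambda$, define
$$n_1(z)=\#\{x':\tau(x',w)\le\tau(z)\},\qquad n_2(z)=\#\{w':\tau(x,w')\le\tau(z)\}.$$
These are at most the sizes of the column and the row of $\Lambda$ through $z$. Summing the products of these sizes over all $(x,w)$ shows that $\sum_{z\in\Lambda}n_1(z)n_2(z)\le|\Lambda|^2$. Both counts are determined at time $\tau(z)$, so (24) gives
$$E[n_1(Z)n_2(Z)]=E\sum_{z\in\Lambda}\pi_{\tau(z)}(z)\,n_1(z)n_2(z)\le\tfrac2qE|\Lambda|^2\le4q.$$

Choose $A=\lceil\log n_1(Z)\rceil$. A predecessor of $Z$ differs from it in the first coordinate only, in the second only, or in both. Therefore
$$EL\le1+E\big[n_1(Z)2^{-A}\big]+E\big[n_2(Z)2^{A-\bar k}\big]+2^{-\bar k}E|\Lambda|\le1+1+8+1=11.$$
By (26), $c(O)\le8$. As $I(G^N;O)\le\lambda+k+1$, the right side of (25) is at most $\lambda+20$. The triangle inequality now gives the bound $\lambda+33+5\ell$ under (23).

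*Removing (23).* Reveal each $G_s$ one binary digit at a time. Suppose the less likely value of the next digit has conditional probability $\rho\in(0,1/2)$. Using fresh randomness, first reveal a noisy indicator of that value, chosen to move its conditional probability to either $0$ or $\min\{2\rho,1/2\}$. Repeat until the probability is $0$ or $1/2$, and then reveal the digit. This takes a bounded number of steps, which we make deterministic by padding with constants.

No step more than doubles the probability of either value of the digit. Each indicator is conditionally independent of $Z$ given the digit and the past. So the refined sequence satisfies (23). Its mutual information with $T$ is still $\ell$. Choose $A$ as above for this sequence.

Let $\Xi_s$ be the block of variables that replaces $G_s$. Then $\Xi^s$ determines $G^s$, and $I(G_s;\Xi^{s-1}|G^{s-1})=0$. For any $Q$ it follows that
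$$I(\Xi_s;Q|\Xi^{s-1})\ge I(G_s;Q\,\Xi^{s-1}|G^{s-1})\ge I(G_s;Q|G^{s-1}).$$
The differences between the outer terms sum to $I(\Xi^N;Q|G^N)$. This is zero for $Q=Y$, and at most $H(A)\le\lambda$ for $Q=O$. Returning to the original sequence therefore costs at most $\lambda$. ∎

*Proof of Proposition 12.* Condition on the erasure pattern, which will be included in $\Omega$. Number the unerased coordinates $1,\dots,m$. We construct split observations $O_j$ of $(X_j,W_j)$ in turn, with splits $A_j$ and independent hash functions. At step $j$, put
$$Q_j=(O_1,\dots,O_{j-1},Y_{j+1},\dots,Y_m),$$
and apply Lemma 22 to the sequence $Q_j,G_1,\dots,G_N,(X^n,W^n)$. Keeping only the terms for $G_1,\dots,G_N$, we obtain
$$\sum_s\big|H(G_s|G^{s-1}Q_jY_j)-H(G_s|G^{s-1}Q_jO_j)\big|\le2\lambda+33+5\ell_j,\tag{27}$$
where $\ell_j=I(T_j;Q_jX^nW^n)$.

The term $\ell_j$ need not vanish, because the earlier splits may depend on $T_j$. To bound it, let $\Theta$ consist of the inputs and all the hash functions. Then $(Q_j,X^n,W^n)$ is a function of $(\Theta,A^m,T_{j+1},\dots,T_m)$. The $T_j$ are independent of one another and of $\Theta$. Hence
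$$\sum_j\ell_j\le\sum_jI(T_j;A^m|\Theta,T_{j+1},\dots,T_m)=I(T^m;A^m|\Theta)\le m\lambda.$$

Take $\Omega=O^m$. Since $(Q_j,O_j)$ and $(Q_{j+1},Y_{j+1})$ are the same observation, summing (27) over $j$ bounds the total discrepancy by $m(7\lambda+33)$.

Given the hash functions, the two input blocks are independent. By (4), revealing $A^m$ raises their mutual information to at most $m\lambda$. By (3), revealing the hash values does not raise it further. Averaging over the erasure pattern, with $Em=pn$, completes the proof. ∎

## Appendix B: Proof of Lemma 21

Each user will disclose a hash of one of two input blocks, selected by a hidden bit. A single hash looks uniform to the receiver, but two hashes of the same block can be recognized.

Write $D=D(P)$, and put
$$m=\lceil C(k/D)^2\rceil,\qquad\Delta=mD/12.$$
Here $o(1)$ denotes a quantity that vanishes as $C\to\infty$, uniformly in $q$ and $P$. Since $D\le k$, we have $\Delta\ge Ck/12$. We take $C\ge12$, so that $\Delta\ge k$.

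Each of $-\log p(X|Y)$, $-\log p(W|Y)$ and $-\log p(XW|Y)$ is nonnegative, and exceeds $2k+t$ with probability at most $2^{-t}$. Each therefore has variance at most $25k^2$. By Chebyshev's inequality, its sum over $m$ channel uses is within $\Delta$ of its mean, except with probability at most $3600/C$.

Both $mH(X|Y)$ and $mH(W|Y)$ are at least $mD=12\Delta$. Let
$$r=\Big\lfloor\frac{mH(X|Y)-3\Delta}{k}\Big\rfloor,\qquad r'=\Big\lfloor\frac{mH(W|Y)-3\Delta}{k}\Big\rfloor.$$
By Lemma 18, there are functions $\phi\colon\mathbb F_q^m\to\mathbb F_q^r$ and $\chi\colon\mathbb F_q^m\to\{0,1\}$ such that each of $\phi(X^m)$ and $\chi(X^m)$ is within $o(1)$ of being uniform and independent of $Y^m$. Choose $\phi'$ and $\chi'$ likewise for the second user, with $r'$ in place of $r$.

For an output block $y$, define
$$\mathcal L(y)=\big\{(\phi(x),\phi'(w)):\ p(x,w|y)\ge2^{-mH(XW|Y)-\Delta}\big\}.$$
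Then $(\phi(X^m),\phi'(W^m))\in\mathcal L(Y^m)$ with probability $1-o(1)$. Since $H(X|Y)+H(W|Y)=H(XW|Y)+D$,
$$(r+r')k\ge mH(XW|Y)+6\Delta-2k\ge mH(XW|Y)+4\Delta.$$
Thus $\mathcal L(y)$ occupies a fraction at most $2^{-3\Delta}$ of $\mathbb F_q^{r+r'}$.

Take five blocks of $m$ channel uses, indexed $[0],\dots,[4]$, and set
$$B=\chi(X_{[2]}),\quad B'=\chi'(W_{[3]}),\quad J=\phi(X_{[B]}),\quad J'=\phi'(W_{[B']}).$$
Up to $o(1)$ in total variation, $B$ and $B'$ are independent fair bits, independent of all the outputs and of the inputs in blocks 0, 1 and 4. We may therefore estimate probabilities as if this held exactly. There are two cases.

- If $B\ne B'$, the hashes come from different blocks. So $(J,J')$ is within $o(1)$ of being uniform and independent of all the outputs. The cases $(0,1)$ and $(1,0)$ are then indistinguishable up to $o(1)$. With probability $1-o(1)$, the pair $(J,J')$ lies in neither $\mathcal L(Y_{[0]})$ nor $\mathcal L(Y_{[1]})$.
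- If $B=B'=b$, then $(J,J')\in\mathcal L(Y_{[b]})$ with probability $1-o(1)$. The two hashes are independent of each other, nearly uniform, and jointly independent of $Y_{[1-b]}$. So $(J,J')\in\mathcal L(Y_{[1-b]})$ with probability $o(1)$.

Hence $B+B'$ can be estimated from $\bar Y=(Y^{5m},J,J')$ with error probability $o(1)$, while every estimate of $B$ errs with probability at least $1/4-o(1)$. Fano's inequality and the bound $h_2(x)\ge2\min\{x,1-x\}$ give
$$H(B+B'|\bar Y)=o(1),\qquad H(B|\bar Y)\ge\tfrac12-o(1).$$

Pad the shorter of $J,J'$ with its user's input symbols from block 4, so that the lengths agree. This changes neither entropy. Then balance $J$ and $J'$. Since $B$ and $B+B'$ take at most three values, (2) shows that both estimates persist. For a large enough absolute constant $C$,
$$H(BB'|\bar Y)-2H(B+B'|\bar Y)\ge\tfrac14,$$
and $n_0=5m\le10C(k/D)^2$. ∎
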